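\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Kipnis-Varadhan Theorem for Two-Chain Sampling under Arbitrary Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-chain adaptive sampling, a trial chain chooses the transition kernels of a main chain. This article shows that the main chain inherits the central limit theorem from the corresponding non-adaptive samplers, however irregular the choices are. For a uniformly mixing class of reversible kernels, we give a necessary and sufficient condition for every sequence of kernels to satisfy a functional central limit theorem with a variance that batch means can estimate. The condition is that the chains with a fixed kernel satisfy the central limit theorem uniformly. In particular, the Kipnis-Varadhan theorem survives arbitrary switching among finitely many irreducible aperiodic reversible kernels. The same conclusions hold for all invariant kernels, reversible or not, that dominate a fixed fraction of one irreducible reversible sampler with finite asymptotic variance. We assume no Diminishing Adaptation, drift condition, spectral gap or rate of mixing. As a consequence, a single adaptation rule of negligible cost attains the smallest asymptotic variance that any sequence of kernels from a given countable class of either kind can achieve.

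\medskip\noindent\textbf{Keywords.} Batch means; Forward and backward martingales; Inhomogeneous Markov chains; Markov chain Monte Carlo; Reversible proposals.
\end{abstract}

\section{Introduction}

Consider estimating an expectation $\pi(h)$ by averaging $h$ along a Metropolis-Hastings chain whose proposal is tuned during the run. The estimate needs a standard error, and hence a central limit theorem (CLT). For a fixed ergodic reversible kernel, Kipnis and Varadhan (1986) show that the CLT holds whenever the asymptotic variance is finite. The theorems available for adaptive samplers ask for much more. Typically the kernels must satisfy a common minorization or drift condition, and the adaptation must die out at a prescribed speed. See Andrieu and Moulines (2006), Atchad\'e and Fort (2012), Chimisov et al.\ (2018) and Laitinen and Vihola (2024).

Tran, Pitt and Kohn (2013) observe that such a speed is hard to enforce when the proposal is a mixture that is repeatedly refitted. Their Adaptive Correlated Metropolis-Hastings (ACMH) sampler therefore fits the mixture to a trial chain and uses it in a separate main chain. They prove ergodicity and a strong law for bounded functions when every kernel exceeds a fixed multiple of $\pi$. They then judge efficiency by the autocorrelation time of the main chain. This presupposes that a CLT holds, and that its variance can be estimated from short stretches of output. The purpose of adapting is, in addition, to make that variance as small as possible. Our article addresses these three points without the lower bound on the kernels.

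Our main contribution is the transfer principle of Theorem~\ref{thm:transfer}. If the reversible kernels in a class, each run on its own, mix uniformly and satisfy the CLT uniformly, then every sequence of them satisfies a functional CLT and batch means is consistent. A converse also holds. For finitely many irreducible aperiodic kernels the uniformity is automatic, and the only assumption left is that of Kipnis and Varadhan.

Our second contribution, Theorem~\ref{thm:defensive}, shows that one fixed sampler can supply all the required uniformity. If each kernel dominates a fixed fraction of that sampler, the rest of the kernel may be anything that preserves $\pi$. Section~\ref{sec:acmh} applies this to the ACMH sampler. Its confidence intervals are asymptotically exact for every square integrable function for which importance sampling from the heavy-tailed component has finite variance.

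Our third contribution, in Section~\ref{sec:optimal}, is an adaptation rule that is asymptotically optimal among all two-chain rules using the same countable class of kernels. It needs no continuity, compactness or convergence of a tuning parameter. Section~\ref{sec:flows} gives the martingale approximation on which all three results rest.

Dobrushin (1956), Sethuraman and Varadhan (2005) and Peligrad (2012) prove CLTs for inhomogeneous Markov chains. They require a contraction coefficient or a maximal correlation to be smaller than one, by a margin that may shrink with the run length. Laitinen and Vihola (2024, Section~7) treat external adaptation under a uniform condition of Dobrushin's type. Rio (1997) instead uses a summability condition on mixing coefficients. Our results allow kernels with no spectral gap whose mixing coefficients decay arbitrarily slowly.

Maire et al.\ (2014) and Andrieu (2015) compare variances of chains that cycle through reversible kernels, and Andrieu raises the prospect of extending the Kipnis-Varadhan theory to them. Kwon et al.\ (2026) obtain CLTs for random and deterministic scans from a spectral gap. We need neither a cycle nor a gap.

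Lyons and Zheng (1988) introduce the decomposition of an additive functional into a forward and a backward martingale, which is our starting point. See Sethuraman et al.\ (2000) for its use in bounding variances, of which our variance bounds are discrete-time versions, and Brown et al.\ (2026) for recent applications to homogeneous chains. The decomposition does not by itself give a CLT, because the two martingales have different filtrations. Denker (1986) shows that uniform integrability and strong mixing give a CLT for stationary sequences, and Peligrad (2020) conditions blocks of a stationary chain on both endpoints. We use both ideas. The new step is to project each block only on the \emph{additive} functions of its endpoints. This yields a single martingale under strong mixing at any rate, which is what the estimation and minimization of the variance require.

\section{The adaptive sampling framework}\label{sec:framework}

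\subsection{Two-chain sampling}

Let $\pi$ be a probability measure on a standard Borel space. Invariance and reversibility refer to $\pi$, and irreducible means $\varphi$-irreducible. Let $\cP$ be a class of invariant kernels.

\medskip\noindent\textbf{Two-chain algorithm.} For $n=1,2,\dots$
\begin{itemize}
\item[(a)] Advance the trial process and choose $P_n\in\cP$, by any rule that does not look at the main chain.
\item[(b)] Draw $X_n\sim P_n(X_{n-1},\cdot)$.
\end{itemize}
Given the whole trial process, $(X_n)$ is an inhomogeneous Markov chain. It therefore suffices to study deterministic sequences $(P_1,P_2,\dots)$ in $\cP$, which we call \emph{schedules}. A constant schedule is called \emph{frozen}. We take $X_0\sim\pi$ unless stated otherwise.

Fix a nonconstant $h\in L^2(\pi)$, and put
\[
f=h-\pi(h),\qquad S_n=\sum_{k=1}^nf(X_k),\qquad v_n=\E S_n^2/n .
\]
The sequence $v_n$ need not converge. For a batch length $\ell=\ell_n$, let $r=\lfloor n/\ell\rfloor$ and $Y_i=S_{i\ell}-S_{(i-1)\ell}$. The batch means estimator is
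\[
\widehat v_n=\frac1{\ell(r-1)}\sum_{i=1}^r(Y_i-\bar Y)^2 ,
\]
which does not involve $\pi(h)$. The batch lengths are \emph{admissible} if $\ell_n\to\infty$ and $\ell_n/n\to0$.

\begin{definition}[Stable class]
The class $\cP$ is stable for $f$ if the following hold, even when the schedule is allowed to change with $n$.
\begin{itemize}
\item[(S1)] There are constants $0<c\le C<\infty$ such that $c\le v_n\le C$ for all $n\ge3$.
\item[(S2)] Let $k_n(s)=\max\{k\le n:\E S_k^2\le s\,\E S_n^2\}$. The process $S_{k_n(s)}/\sqrt{nv_n}$ converges weakly in $D[0,1]$ to standard Brownian motion. In particular, $S_n/\sqrt{nv_n}\Rightarrow N(0,1)$.
\item[(S3)] $\E|\widehat v_n-v_n|\to0$ for all admissible batch lengths.
\end{itemize}
\end{definition}
Allowing the schedule to change with $n$ is the same as requiring the limits to be uniform over schedules.

\subsection{Convergence results}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $P^*$ for the time reversal of $P$. For a reversible kernel $R$, let $\mu_R$ be the spectral measure of $f$ and let $\cE_R(u)=\ip{u}{(I-R)u}$. Define
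\begin{equation}\label{eq:K}
K(R)=\int\frac{\mu_R(d\lambda)}{1-\lambda}=\sup_{u\in L^2(\pi)}\{2\ip fu-\cE_R(u)\},\qquad
\tau_R(\eta)=\int_{(1-\eta,1]}\frac{\mu_R(d\lambda)}{1-\lambda}.
\end{equation}
The frozen chain has asymptotic variance $\sigma^2(R)=2K(R)-\|f\|^2$. This is finite if and only if $\tau_R(\eta)\to0$ as $\eta\to0$. A class $\cP$ is \emph{uniformly mixing} if
\begin{equation}\label{eq:mix}
\sup_{P\in\cP}\ \sup_{|u|\le1}\|P^mu-\pi(u)\|\to0\quad\text{as }m\to\infty .
\end{equation}
This condition concerns frozen chains only. It averages over the starting point and involves no rate. All proofs are in the Appendix.

\begin{theorem}[Transfer of the central limit theorem]\label{thm:transfer}
Suppose that $\cP$ is a uniformly mixing class of reversible kernels. The following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{P\in\cP}\sigma^2(P)<\infty$, and the law of $S_n/\sqrt n$ under the frozen kernel $P$ converges to $N(0,\sigma^2(P))$ in the L\'evy metric, uniformly in $P\in\cP$.
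\item[(b)] $\sup_{P\in\cP}\tau_P(\eta)\to0$ as $\eta\to0$.
\item[(c)] $\cP$ is stable for $f$.
\item[(d)] For each fixed schedule, $v_n$ is bounded and $\widehat v_n-v_n\to0$ in probability for all admissible batch lengths.
\end{itemize}
Moreover, every schedule of reversible kernels satisfies
\begin{equation}\label{eq:var}
\sqrt{v_n}\le\Big\{\frac1n\sum_{k=1}^n\sigma^2(P_k)\Big\}^{1/2}+\frac{\|f\|}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{corollary}[Arbitrary switching]\label{cor:finite}
A finite class of irreducible aperiodic reversible kernels is stable for $f$ if and only if $\sigma^2(P)<\infty$ for each of its members.
\end{corollary}

Reversibility cannot be dropped here. On $\{-1,1\}^2$ let $P$ send $(x_1,x_2)$ to $(x_2,\xi)$, where $\xi$ is a new fair sign. Both $P$ and $P^*$ reach the uniform distribution in two steps. Alternating them retains the initial $x_2$ forever, so for $f=x_1+x_2$ even the law of large numbers fails.

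For non-reversible kernels we use the reversible kernel $PP^*$, as in Fill (1991). Note that if $X_1\sim P(X_0,\cdot)$, then
\begin{equation}\label{eq:PP}
\cE_{PP^*}(u)=\|u\|^2-\|P^*u\|^2=\min_w\E\{u(X_0)-w(X_1)\}^2 .
\end{equation}

\begin{theorem}[One fixed sampler suffices]\label{thm:defensive}
Let $P_0$ be irreducible and reversible, and let $0<\delta\le1/2$. Let $\cP(P_0,\delta)$ be the class of all invariant kernels $P$ such that
\begin{equation}\label{eq:dom}
\cE_{PP^*}(u)\ge\delta\,\cE_{P_0}(u)\quad\text{for all }u\in L^2(\pi).
\end{equation}
Then $\cP(P_0,\delta)$ is stable for $f$ if and only if $\sigma^2(P_0)<\infty$. In that case $v_n\le2\{\sigma^2(P_0)+\|f\|^2\}/\delta$ for every schedule and every $n$.
\end{theorem}

A reversible sub-Markov kernel $A$ is \emph{positive} if $\ip u{Au}\ge0$ for all $u$. We write $a(x)$ for the total mass of $A(x,\cdot)$.

\begin{corollary}\label{cor:cases}
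An invariant kernel $P$ satisfies \eqref{eq:dom} in each of the following cases.
\begin{itemize}
\item[(i)] $P$ is reversible and positive, and $\cE_P\ge\delta\cE_{P_0}$.
\item[(ii)] $P_0=A+(1-a)I$ with $A$ positive, and $P(x,\cdot)\ge\delta A(x,\cdot)$ for all $x$. In particular, this covers $P=\delta P_0+(1-\delta)Q$ with $P_0$ positive and $Q$ any invariant kernel.
\item[(iii)] $P=P'Q$, where $P'$ satisfies \eqref{eq:dom} and $Q$ is any invariant kernel.
\item[(iv)] $P$ is the product, in any order, of positive reversible kernels $Q_1,\dots,Q_m$, the kernel $P_0$ is their average, and $\delta\le1/m$.
\end{itemize}
\end{corollary}

In (ii), $A$ will usually be the accepted part of a Metropolis-Hastings kernel. By (iv), finite asymptotic variance for an irreducible random scan Gibbs sampler gives the CLT for every sequence of sweep orders. We now return to the two-chain algorithm and allow a general start.

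\begin{corollary}[Confidence intervals]\label{cor:ci}
Suppose that, for almost every realization of the trial process, the kernels $P_n$ lie in a class that is stable by Theorem~\ref{thm:transfer} or Theorem~\ref{thm:defensive}, and the part of the conditional law of $X_n$ that is singular to $\pi$ has mass tending to zero. Then the law of $X_n$ converges to $\pi$ in total variation and, for admissible batch lengths,
\[
\sqrt{\frac n{\widehat v_n}}\,\Big\{\frac1n\sum_{k=1}^nh(X_k)-\pi(h)\Big\}\Rightarrow N(0,1).
\]
Both limits also hold conditionally on the trial process, almost surely.
\end{corollary}

The condition on the singular part holds if $X_0$ has a density with respect to $\pi$, given the trial process. For a target on $\mathbb R^d$ it also holds from any point of positive density, provided that all proposals have densities and some proposal is almost surely accepted.

\section{Flows and martingale approximation}\label{sec:flows}

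Stability follows from two properties of the individual kernels in $\cP$. Neither property compares one kernel in a schedule with the next.

\subsection{Mixing}

The first is a uniform version of the weak Poincar\'e inequality of R\"ockner and Wang (2001). See also Andrieu et al.\ (2022).

\begin{definition}[Weak Poincar\'e property]
The class $\cP$ has the weak Poincar\'e property if
\[
\omega(\eta)=\sup\{\Var_\pi(u):\ |u|\le1,\ P\in\cP,\ \cE_{PP^*}(u)\le\eta\}\to0\quad\text{as }\eta\to0 .
\]
\end{definition}

Let $\alpha(n)$ be the supremum of $|\Cov(\xi,\xi')|$ over all schedules, all $k$, and all $|\xi|,|\xi'|\le1$ that are functions of $(X_i)_{i\le k}$ and $(X_i)_{i\ge k+n}$ respectively.

\begin{lemma}\label{lem:wp}
Suppose that $\cP$ has the weak Poincar\'e property.
\begin{itemize}
\item[(i)] If $\E\{u_j(X_0)-w_j(X_1)\}^2\to0$ along a sequence of functions and of kernels in $\cP$, and $m_j$ is a median of $u_j$, then $u_j-m_j\to0$ in $\pi$-probability.
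\item[(ii)] $\alpha(n)\to0$.
\item[(iii)] Let $t_0<\dots<t_r$, and let $\xi_i$ be a function of $(X_k)_{t_{i-1}\le k\le t_i}$. If the $\xi_i$ come from a fixed uniformly integrable family, then $r^{-1}\sum_{i\le r}(\xi_i-\E\xi_i)\to0$ in $L^1$ as $r\to\infty$, uniformly in all these choices and in the schedule.
\item[(iv)] The lower bound in (S1) holds.
\end{itemize}
\end{lemma}

\subsection{Flows}

\begin{definition}[Flow]
Let $t\in\{0,1/2\}$ and $X_1\sim P(X_0,\cdot)$. A flow of type $t$ for $P$ is a function $\psi_P(X_0,X_1)$ such that
\[
\E(\psi_P\mid X_0)=(1-t)f(X_0),\qquad\E(\psi_P\mid X_1)=-tf(X_1).
\]
The class $\cP$ has uniform flows if its members have flows of a common type whose squares are uniformly integrable.
\end{definition}

Given flows and a schedule, put
\[
D_k=(1-t)f(X_{k-1})-\psi_{P_k}(X_{k-1},X_k),\qquad D_k^*=tf(X_k)+\psi_{P_k}(X_{k-1},X_k).
\]
By the Markov property, the $D_k$ are martingale differences, and the $D_k^*$ are martingale differences in reversed time. Furthermore,
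\begin{equation}\label{eq:fb}
S_n=\sum_{k=1}^nD_k+\sum_{k=1}^nD_k^*+(1-t)\{f(X_n)-f(X_0)\}.
\end{equation}
The usual decomposition by the Poisson equation has an extra term that records the changes of kernel, and Diminishing Adaptation serves to control it. No such term appears in \eqref{eq:fb}.

\begin{lemma}[Existence of flows]\label{lem:flows}
Either let $t=1/2$ and $R=P$, all $P\in\cP$ being reversible, or let $t=0$ and $R=PP^*$. If $\sup_{P\in\cP}\tau_R(\eta)\to0$ as $\eta\to0$, then $\cP$ has uniform flows of type $t$, with $\E\psi_P^2=(1-t)K(R)$.
\end{lemma}

By \eqref{eq:K}, condition \eqref{eq:dom} bounds $K(PP^*)$. The next lemma shows that it also controls the spectral tails uniformly.

\begin{lemma}\label{lem:verify}
\begin{itemize}
\item[(i)] A uniformly mixing class of reversible kernels has the weak Poincar\'e property, and so does $\cP(P_0,\delta)$.
\item[(ii)] If $\sigma^2(P_0)<\infty$, then $\tau_{PP^*}(\eta)\to0$ as $\eta\to0$, uniformly over $P\in\cP(P_0,\delta)$.
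\end{itemize}
\end{lemma}

\subsection{From two martingales to one}

\begin{lemma}[Martingale approximation]\label{lem:mart}
Suppose that $\cP$ has the weak Poincar\'e property and uniform flows. Then the variables $S_n^2/n$ are uniformly integrable over all $n$ and all schedules. Moreover, for each $\epsilon>0$ there are $b$, $L$ and $n_0$ with the following property. For every schedule there are functions $Z_j$ of $(X_{(j-1)b},\dots,X_{jb})$, with $|Z_j|\le2L$ and $\E(Z_j\mid X_{(j-1)b})=0$, such that $M_k=\sum_{j\le k/b}Z_j$ satisfies
\begin{equation}\label{eq:approx}
\Big\|\max_{k\le n}\big|(S_{i+k}-S_i)-(M_{i+k}-M_i)\big|\Big\|\le\epsilon\sqrt n\qquad(i\ge0,\ n\ge n_0).
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:core}
A class with the weak Poincar\'e property and uniform flows is stable for $f$. In addition, for each $\epsilon>0$ there is an $n_0$ such that
\begin{equation}\label{eq:add}
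\Big|\E S_n^2-\sum_{i=1}^r\E(S_{t_i}-S_{t_{i-1}})^2\Big|\le\epsilon n
\end{equation}
for every schedule and all $0=t_0<\dots<t_r=n$ with $t_i-t_{i-1}\ge n_0$.
\end{proposition}

\section{The adaptive correlated Metropolis-Hastings sampler}\label{sec:acmh}

In this section $\pi$ also denotes the target density on $\mathbb R^d$, and the state space is $\{\pi>0\}$. At iteration $n$, the sampler of Tran et al.\ (2013) approximates $\pi$ by
\[
q^*=\beta_0g_0+(1-\beta_0)\sum_k\omega_k\zeta_k .
\]
Here $g_0$ is a fixed density and $0\le\beta_0<1$. The weights $\omega_k$ and the multivariate $t$ densities $\zeta_k=t_d(\mu_k,\Sigma_k,\nu_k)$ are fitted to the trial chain.

Each $\zeta_k$ has a reversible autoregressive transition density $T_k(z|x)$, whose correlation $\rho$ is drawn from a fixed distribution on $[0,1)$. Given $\rho$, the pair $(x,z)$ is $2d$-variate $t$ with $\nu_k$ degrees of freedom, location $(\mu_k,\mu_k)$ and scale matrix $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)\otimes\Sigma_k$. The full proposal $q$ is reversible with respect to $q^*$ and satisfies
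\begin{equation}\label{eq:acmh}
q^*(x)q(dz|x)\ge\Big\{p_n\,q^*(x)q^*(z)+p_n'\sum_k\omega_k\zeta_k(x)T_k(z|x)\Big\}dz ,
\end{equation}
where $p_n$ and $p_n'$ are the weights of the independent and the correlated steps. The proposal is accepted with probability $\min[1,\pi(z)q^*(x)/\{\pi(x)q^*(z)\}]$. At some iterations an invariant random walk step follows.

\begin{corollary}[Central limit theorem for the ACMH sampler]\label{cor:acmh}
In each of the following cases the kernels of the main chain lie in a stable class $\cP(P_0,\delta)$.
\begin{itemize}
\item[(i)] $\beta_0>0$, $\inf_np_n>0$, $g_0>0$ on $\{\pi>0\}$, and
\begin{equation}\label{eq:is}
\int\frac{f(x)^2\pi(x)^2}{g_0(x)}\,dx<\infty .
\end{equation}
\item[(ii)] $\inf_np_n'>0$, all $\nu_k$ equal a fixed $\nu$, and the $\mu_k$, $\Sigma_k$ and $\Sigma_k^{-1}$ stay bounded. In addition, $\beta_0g_0/\zeta_0$ is bounded for $\zeta_0=t_d(0,I,\nu)$, and $\sigma^2(P_0)<\infty$ for the non-adaptive Metropolis-Hastings kernel $P_0$ that uses the autoregressive proposal for $\zeta_0$.
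\end{itemize}
\end{corollary}

Part (i) places no restriction on the fitted mixtures. It replaces the assumption of Tran et al.\ that $\pi/g_0$ is bounded by \eqref{eq:is}, which is already necessary for the independence sampler with proposal $g_0$ to have finite asymptotic variance (Deligiannidis and Lee, 2018). Part (ii) needs no heavy-tailed component. It leaves the number of components and their weights unrestricted.

\section{Optimal adaptation}\label{sec:optimal}

Let $\cP$ be a countable subclass of a class that is stable by Theorem~\ref{thm:transfer} or Theorem~\ref{thm:defensive}, and put
\[
v^*=\liminf_{n\to\infty}\ \inf_{\text{schedules}}v_n .
\]
By (S2), no two-chain rule that uses $\cP$ can make $S_n/\sqrt n$ asymptotically more concentrated than $N(0,v^*)$, even if it knows $\pi$ completely. To attain this bound, list the periodic schedules as $\mathbf P^1,\mathbf P^2,\dots$, and fix an initial distribution $\pi_0\ll\pi$. The main chain also starts from $\pi_0$.

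\medskip\noindent\textbf{Selection rule.} For $s=2,3,\dots$
\begin{enumerate}
\item For each $i\le s$, run $s$ independent trial chains from $\pi_0$, each using the first $s^2$ kernels of $\mathbf P^i$. Take the median of their batch means estimates with batch length $s$.
\item Let $i_s$ minimize this median. Continue the main chain by applying the first $s^2$ kernels of $\mathbf P^{i_s}$ in order, and do so $s^3$ times.
\end{enumerate}

\begin{theorem}[Optimal adaptation]\label{thm:optimal}
Under the selection rule, the realized schedule satisfies $v_n\to v^*$ almost surely, and $S_n/\sqrt n\Rightarrow N(0,v^*)$. The first $n$ steps of the main chain require $O(n^{5/6})$ trial steps.
\end{theorem}

For example, let $Q_1,Q_2,\dots$ be any reversible kernels, such as the Metropolis-Hastings kernels built from all reversible $t$ mixture proposals with rational parameters. Let $P_0$ be positive and irreducible with $\sigma^2(P_0)<\infty$, and take $\cP=\{\delta P_0+(1-\delta)Q_i:i\ge1\}$. The Dirichlet form of the $i$th kernel is at least $(1-\delta)\cE_{Q_i}$, so \eqref{eq:K} gives
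\[
v^*+\|f\|^2\le\frac{\inf_i\sigma^2(Q_i)+\|f\|^2}{1-\delta}.
\]
Apart from the fraction $\delta$ of steps given to $P_0$, the adaptive sampler is thus as efficient as the best $Q_i$. Nothing is assumed about the convergence of the $Q_i$.

\section{Discussion}

This article shows that external adaptation needs no stability theory beyond that of the frozen samplers. For finitely many irreducible aperiodic reversible kernels, or for any class protected by one fixed sampler, finite asymptotic variance is enough for valid confidence intervals.

The results extend directly to a tower of chains in which each chain adapts from those below it. The limit in Corollary~\ref{cor:ci} is conditional, so the studentized averages of the different chains are asymptotically independent.

There are three limitations. First, the main chain must not influence the choice of kernels. The backward martingale is lost under feedback, and a self-adapting chain can be inconsistent even on two states (Andrieu and Thoms, 2008). Second, the assumptions contain no rates and the conclusions give none. Third, the selection rule establishes what is attainable, and is not intended as a practical way of searching for a proposal.

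\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrieu, C. (2015). A note on one of the Markov chain Monte Carlo novice's questions. arXiv:1504.03467.
\item Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.}, 50.
\item Andrieu, C. and Moulines, \'E. (2006). On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.}, 16.
\item Andrieu, C. and Thoms, J. (2008). A tutorial on adaptive MCMC. \emph{Stat. Comput.}, 18.
\item Atchad\'e, Y. and Fort, G. (2012). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part II. \emph{Bernoulli}, 18.
\item Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.}, 15.
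\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.
\item Chimisov, C., {\L}atuszy\'nski, K. and Roberts, G. O. (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.
\item Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.}, 28.
\item Denker, M. (1986). Uniform integrability and the central limit theorem for strongly mixing processes. In \emph{Dependence in Probability and Statistics}. Birkh\"auser.
\item Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I, II. \emph{Theory Probab. Appl.}, 1.
\item Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. \emph{Ann. Appl. Probab.}, 1.
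\item Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104.
\item Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.
\item Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.
\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158.
\item Maire, F., Douc, R. and Olsson, J. (2014). Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. \emph{Ann. Statist.}, 42.
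\item Peligrad, M. (2012). Central limit theorem for triangular arrays of non-homogeneous Markov chains. \emph{Probab. Theory Related Fields}, 154.
\item Peligrad, M. (2020). A new CLT for additive functionals of Markov chains. \emph{Stochastic Process. Appl.}, 130.
\item Rio, E. (1997). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.}, 1.
\item Roberts, G. O. and Rosenthal, J. S. (2004). General state space Markov chains and MCMC algorithms. \emph{Probab. Surv.}, 1.
\item R\"ockner, M. and Wang, F.-Y. (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185.
\item Sethuraman, S. and Varadhan, S. R. S. (2005). A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. \emph{Electron. J. Probab.}, 10.
\item Sethuraman, S., Varadhan, S. R. S. and Yau, H.-T. (2000). Diffusive limit of a tagged particle in asymmetric simple exclusion processes. \emph{Comm. Pure Appl. Math.}, 53.
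\item Tran, M.-N., Pitt, M. K. and Kohn, R. (2013). Adaptive Metropolis-Hastings sampling using reversible dependent mixture proposals. arXiv:1305.2634.
\end{list}

\section*{Appendix}

Write $[y]_L=\max\{-L,\min(y,L)\}$. Both $[y]_L$ and $y-[y]_L$ are nondecreasing and 1-Lipschitz in $y$. Every $X_k$ has law $\pi$, and a shifted schedule is again a schedule. Hence a bound that is uniform over schedules applies to every stretch of the chain.

\begin{proof}[Proof of Lemma~\ref{lem:wp}]
(i) Let $\tilde u_j=[u_j-m_j]_1$. Taking $w=[w_j-m_j]_1$ in \eqref{eq:PP} shows that $\cE_{PP^*}(\tilde u_j)\to0$ along the sequence, so $\Var_\pi(\tilde u_j)\to0$. Since $0$ is a median of $\tilde u_j$, it follows that $\tilde u_j\to0$ in probability.

(ii) By the Markov property we may take $k=0$, $\xi=u_0(X_0)$ and $\xi'=w(X_n)$. Let $u_i=P_i^*u_{i-1}$, so that $u_i(X_i)=\E(\xi\mid X_i)$ and $|u_i|\le1$. The $n$ nonnegative differences $\|u_{i-1}\|^2-\|u_i\|^2$ sum to at most one, so one of them is at most $1/n$. For that $i$,
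\[
\Cov(\xi,\xi')^2\le\Var_\pi(u_n)\le\Var_\pi(u_{i-1})\le\omega(1/n).
\]

(iii) For large $L$, replacing $\xi_i$ by $[\xi_i]_L$ changes the average by a uniformly small amount in $L^1$. For $i<j$, the truncated variables have covariance at most $L^2\alpha(j-i-1)$ in absolute value. By (ii), the variance of their average tends to zero.

(iv) Define $u_k$ by $u_k(X_k)=\E(S_k\mid X_k)$. Then $\E(S_n\mid X_k,\dots,X_n)=u_k(X_k)+S_n-S_k$. The differences of this reversed martingale are
\[
\Delta_k=u_k(X_k)+f(X_{k+1})-u_{k+1}(X_{k+1}),
\]
and hence $\E S_n^2\ge\sum_{k=1}^{n-1}\|\Delta_k\|^2$. It suffices to bound $\|\Delta_k\|^2+\|\Delta_{k+1}\|^2$ away from zero over all $k$ and all schedules. Suppose that this sum tends to zero along some sequence. By (i), both $u_k(X_k)$ and $u_{k+1}(X_{k+1})$ differ from constants by terms that tend to zero in probability. The same is then true of $f(X_{k+1})$. This is impossible, because its law is fixed and nondegenerate.
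\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flows}]
For $g\in L^2(\pi)$, put $\nabla g=\{g(X_0)-g(X_1)\}/2$ if $t=1/2$, and $\nabla g=g(X_0)-P^*g(X_1)$ if $t=0$. In both cases $\|\nabla g\|^2=(1-t)\cE_R(g)$, and
\[
\E(\nabla g\mid X_0)=(1-t)(I-R)g(X_0),\qquad\E(\nabla g\mid X_1)=-t(I-R)g(X_1).
\]
Let $\bar R=(I+R)/2$ and $g_m=\frac12\sum_{i=0}^{m-1}\bar R^if$. Then $(I-R)g_m=f-\bar R^mf$, which tends to $f$ because $\mu_R$ has no atom at one. For $m'>m$,
\[
\cE_R(g_{m'}-g_m)\le\int\Big(\frac{1+\lambda}2\Big)^{2m}\frac{\mu_R(d\lambda)}{1-\lambda}\le\tau_R(\eta)+\frac{(1-\eta/2)^{2m}}\eta\|f\|^2 .
\]
Thus $\nabla g_m$ converges in $L^2$, uniformly in $P$. Its limit $\psi_P$ is a flow, and $\E\psi_P^2=(1-t)K(R)$.

For fixed $m$, replace $f$ by $[f]_L$ in $\nabla g_m$. The result is bounded by $mL$, and it is within $m\|f-[f]_L\|$ of $\nabla g_m$ in $L^2$. Hence the $\psi_P$ can be approximated in $L^2$, uniformly in $P$, by uniformly bounded variables. Their squares are therefore uniformly integrable.
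\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
(i) For reversible $P$, the inequality $1-\lambda^{2m}\le m(1-\lambda^2)$ gives
\[
\Var_\pi(u)\le\|P^mu-\pi(u)\|^2+m\,\cE_{P^2}(u).
\]
Together with \eqref{eq:mix}, this proves the first claim.

An irreducible aperiodic invariant kernel converges to $\pi$ in total variation from $\pi$-almost every point (Roberts and Rosenthal, 2004, Theorem~4). By dominated convergence it satisfies \eqref{eq:mix}. This applies to $\bar P_0=(I+P_0)/2$. For $P\in\cP(P_0,\delta)$ we have $\cE_{\bar P_0^2}\le2\cE_{\bar P_0}=\cE_{P_0}\le\cE_{PP^*}/\delta$, which gives the second claim.

(ii) By \eqref{eq:K} and \eqref{eq:dom}, $K(PP^*)\le\kappa:=K(P_0)/\delta$ throughout the class. Suppose that the claim fails. Then there are $\epsilon>0$, $\eta_j\to0$ and kernels $R_j=P_jP_j^*$, with $P_j$ in the class, such that $\tau_{R_j}(\eta_j)>\epsilon$. Apply the function $(1-\lambda)^{-1}1\{1-\eta_j<\lambda\le1-\eta_j'\}$ of $R_j$ to $f$, and call the result $g_j$. If $\eta_j'>0$ is small enough, then $g_j\in L^2(\pi)$ satisfies
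\[
\epsilon\le\ip f{g_j}=\cE_{R_j}(g_j)\le\kappa,\qquad\|(I-R_j)g_j\|^2\le\eta_j\kappa .
\]
Let $m_j$ be a median of $g_j$ and let $u_j=[g_j-m_j]_1$. For all $x$ and $y$,
\[
\{u_j(x)-u_j(y)\}^2\le\{u_j(x)-u_j(y)\}\{g_j(x)-g_j(y)\}.
\]
Integrating against $\pi(dx)R_j(x,dy)$ gives $\cE_{R_j}(u_j)\le\ip{u_j}{(I-R_j)g_j}\le\sqrt{\eta_j\kappa}\to0$. By \eqref{eq:PP} and Lemma~\ref{lem:wp}(i), $u_j\to0$ in probability, and so $g_j-m_j\to0$ in probability.

Now let $(X_0,X_1)$ be one step of $P_0$, and put $G_j=g_j(X_0)-g_j(X_1)$. Then $G_j\to0$ in probability, while $\|G_j\|^2=2\cE_{P_0}(g_j)\le2\kappa/\delta$. Hence $G_j\to0$ weakly in $L^2$. By Lemma~\ref{lem:flows}, $P_0$ has a square integrable flow $\psi$ of type $1/2$. It follows that $\ip f{g_j}=\E(\psi G_j)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
The squares of all $D_k$ and $D_k^*$ are uniformly integrable. Let $C_0$ bound the $L^2$ norms of the $D_k$ and $D_k^*$. Let $G$ denote either $b^{-1/2}\sum_{k\le b}D_k$ or $b^{-1/2}\sum_{k\le b}D_k^*$.

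\emph{Step 1: the variables $G^2$ are uniformly integrable over all $b$ and all schedules.} Put $D_k'=[D_k]_L-\E([D_k]_L\mid X_{k-1})$. By Burkholder's inequality, the fourth moment of $b^{-1/2}\sum_{k\le b}D_k'$ is at most an absolute constant times $L^4$. By orthogonality, the $L^2$ norm of $b^{-1/2}\sum_{k\le b}(D_k-D_k')$ is at most $\sup_k\|D_k-[D_k]_L\|$, which is uniformly small for large $L$. This proves the claim for the forward sum. For the backward sum, condition on $X_k$ instead. The first assertion of the lemma now follows from \eqref{eq:fb}.

\emph{Step 2: $G$ is almost orthogonal to additive functions of the endpoints.} Let $\Pi$ be the orthogonal projection on the $L^2$ closure of $\{u(X_0)+w(X_b):u,w\in L^2(\pi)\}$. We claim that
\begin{equation}\label{eq:proj}
\sup_{\text{schedules}}\|\Pi G\|\to0\quad\text{as }b\to\infty .
\end{equation}
Let $\Phi=u(X_0)+w(X_b)$ with $\|\Phi\|\le1$. We must bound $\E(G\Phi)$, although $u$ and $w$ may have large norms. By moving a constant from $w$ to $u$, we may assume that $0$ is a median of $w$.

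Fix $N\ge1$, and let $b$ be so large that $\alpha(b)\le N^{-2}$. Then
\[
\tfrac12\Pb\{u(X_0)>N\}\le\Pb\{u(X_0)>N,\ w(X_b)\ge0\}+\alpha(b)\le\Pb(\Phi>N)+\alpha(b).
\]
The lower tail is treated in the same way, so $\Pb\{|u(X_0)|>N\}\le6/N^2$. The event $B=\{|u(X_0)|>N\}\cup\{|\Phi|>N\}$ therefore has probability at most $7/N^2$. Put $\Phi'=[u(X_0)]_N+[w(X_b)]_{2N}$. Then $\Phi=\Phi'$ outside $B$, and $\|\Phi-\Phi'\|\le1+3N\Pb(B)^{1/2}\le9$. Hence
\begin{equation}\label{eq:bad}
|\E\{G(\Phi-\Phi')\}|\le9\,\|G1_B\| .
\end{equation}

Next let $m<b/2$, and obtain $G'$ from $G$ by deleting the first $m$ and the last $m$ terms. Then $\|G-G'\|\le C_0\sqrt{2m/b}$. The variable $G'$ has mean zero and is a function of $(X_m,\dots,X_{b-m})$. It also satisfies $\E|G'-[G']_L|\le C_0^2/L$. Applying the definition of $\alpha(m)$ to $[G']_L$ and to each of the two terms of $\Phi'$ separately gives
\begin{equation}\label{eq:good}
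|\E(G\Phi')|\le3N\big\{C_0\sqrt{2m/b}+2C_0^2/L+L\alpha(m)\big\}.
\end{equation}
By Step~1, the right side of \eqref{eq:bad} is uniformly small for large $N$. With $N$ fixed, make the right side of \eqref{eq:good} small by choosing $L$, then $m$, and then $b$ large. This proves \eqref{eq:proj}.

\emph{Step 3: construction of the martingale.} Fix $\gamma>0$. Let $U_j$ and $U_j^*$ be the sums of $D_k$ and of $D_k^*$ over $(j-1)b<k\le jb$. Let $\Pi_j$ be the projection of Step~2 for this block. Choose $b$ so that $\|\Pi_jU_j\|$ and $\|\Pi_jU_j^*\|$ are always at most $\gamma\sqrt b$. Put
\[
T_j=U_j+U_j^*,\qquad Z_j^\circ=T_j-\Pi_jT_j .
\]
The range of $\Pi_j$ contains all square integrable functions of either endpoint. Therefore $\Pi_j$ preserves the conditional expectation given either endpoint, and
\[
\E(Z_j^\circ\mid X_{(j-1)b})=0,\qquad\E(\Pi_jU_j\mid X_{(j-1)b})=0,\qquad\E(\Pi_jU_j^*\mid X_{jb})=0 .
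\]
By Step~1, choose $L$ so that always $\|T_j-[T_j]_L\|\le\gamma\sqrt b$. Define $Z_j=[Z_j^\circ]_L-\E([Z_j^\circ]_L\mid X_{(j-1)b})$. Then
\[
\|Z_j^\circ-Z_j\|\le\|Z_j^\circ-[Z_j^\circ]_L\|\le\|T_j-[T_j]_L\|+\|\Pi_jT_j\|\le3\gamma\sqrt b .
\]
Now write
\[
T_j-Z_j=(\Pi_jU_j+Z_j^\circ-Z_j)+\Pi_jU_j^* .
\]
By the Markov property, the first terms are martingale differences of norm at most $4\gamma\sqrt b$. The second terms are reversed martingale differences of norm at most $\gamma\sqrt b$.

For $n\ge b$, at most $2n/b$ blocks end in $(i,i+n]$. Apply Doob's inequality to both sequences, writing each partial sum of the reversed sequence as a difference of two tail sums. The maximal partial sum of $T_j-Z_j$ over these blocks then has norm at most $(8\gamma+4\gamma)\sqrt{2n}$.

By \eqref{eq:fb}, the expression inside the maximum in \eqref{eq:approx} differs from the absolute value of such a partial sum by at most $(2b+2)\max|f(X_l)|$, the maximum being over $\max(0,i-b)\le l\le i+n$. For every $N$,
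\[
\E\max f(X_l)^2\le N+(n+b+1)\,\pi(f^21\{f^2>N\}).
\]
This remainder is therefore $o(\sqrt n)$ in $L^2$, uniformly in $i$ and in the schedule. Taking $\gamma=\epsilon/20$ and $n_0$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Lemmas~\ref{lem:wp}(iv) and \ref{lem:mart} give (S1), and we may take $C$ so that $v_n\le C$ for all $n\ge1$. The increments of $M$ are orthogonal. Hence, by \eqref{eq:approx}, the square roots of both terms in \eqref{eq:add} are within $\epsilon\sqrt n$ of $\|M_n\|$. Both square roots are at most $\sqrt{Cn}$, so \eqref{eq:add} follows after rescaling $\epsilon$.

To obtain (S3), write $\ell(r-1)\widehat v_n=\sum_iY_i^2-S_{r\ell}^2/r$. The last term has mean at most $C\ell=o(n)$. The variables $Y_i^2/\ell$ are uniformly integrable, so Lemma~\ref{lem:wp}(iii) gives $\sum_i(Y_i^2-\E Y_i^2)=o(n)$ in $L^1$. By \eqref{eq:add}, $\sum_i\E Y_i^2=\E S_{r\ell}^2+o(n)$. Finally, $\|S_n-S_{r\ell}\|^2\le C\ell$ gives $\E S_{r\ell}^2=nv_n+o(n)$.

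To obtain (S2), take one schedule for each $n$. It suffices to show that every subsequence has a further subsequence along which (S2) holds. For $0\le s\le1$ and $\epsilon=1,1/2,1/3,\dots$, define
\[
V_n(s)=\E S_{\lfloor ns\rfloor}^2/n,\qquad V_n^\epsilon(s)=\E M_{\lfloor ns\rfloor}^2/n ,
\]
where $M$ is the martingale that Lemma~\ref{lem:mart} provides for $\epsilon$. Each of these sequences of functions is bounded and asymptotically equicontinuous, by the bound $v_n\le C$ and the bound $|Z_j|\le2L$ respectively. Along a diagonal subsequence they converge uniformly to continuous limits $V$ and $V^\epsilon$. By \eqref{eq:approx}, $|\sqrt V-\sqrt{V^\epsilon}|\le\epsilon$.

The conditional variance of $Z_j$ given the past is a bounded function of $X_{(j-1)b}$. By Lemma~\ref{lem:wp}(iii), the sum of the conditional variances of the increments of $M_{\lfloor ns\rfloor}/\sqrt n$ tends in probability to $V^\epsilon(s)$ for each $s$. The increments are at most $2L/\sqrt n$ in absolute value. Under these two conditions, the martingale functional CLT (Jacod and Shiryaev, 2003, Theorem~VIII.3.33) gives $M_{\lfloor n\cdot\rfloor}/\sqrt n\Rightarrow W\circ V^\epsilon$, where $W$ is standard Brownian motion. Now let $\epsilon\to0$. By \eqref{eq:approx} and Billingsley (1999, Theorem~3.2),
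\[
S_{\lfloor n\cdot\rfloor}/\sqrt n\Rightarrow W\circ V .
\]
By \eqref{eq:add} and (S1), $V(s')-V(s)\ge c(s'-s)$ for $s<s'$. Therefore $k_n(s)/n\to V^{-1}(sV(1))$ uniformly in $s$. The process in (S2) thus converges to $W(sV(1))/\sqrt{V(1)}$, which is a standard Brownian motion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Lemmas~\ref{lem:flows} and \ref{lem:verify}(i) and Proposition~\ref{prop:core} show that (b) implies (c). Clearly (c) implies (d).

For the other implications, write $v_n(P)$ for the value of $v_n$ under the frozen kernel $P$. Then $v_n(P)=\int F_n\,d\mu_P$, where
\[
F_n(\lambda)=1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\lambda^k=F(\lambda)-\frac{2\lambda(1-\lambda^n)}{n(1-\lambda)^2},\qquad F(\lambda)=\frac{1+\lambda}{1-\lambda}.
\]
We have $F_n\le F+1/n$ on $[-1,0]$, and $0\le F_n\le\min(n,F)$ on $[0,1)$. In particular, $F-F_n\ge1/\{2(1-\lambda)\}$ when $\lambda>1-1/(2n)$. Hence, if $\sigma^2(P)<\infty$ and $0<\eta<1$,
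\begin{align}
\sigma^2(P)-v_n(P)&\ge\tfrac12\tau_P(1/(2n))-\|f\|^2/n,\label{eq:low}\\
|\sigma^2(P)-v_n(P)|&\le2\tau_P(\eta)+4\|f\|^2/(n\eta^2).\label{eq:up}
\end{align}

\emph{(b) implies (a).} The bound $K(P)\le\tau_P(\eta)+\|f\|^2/\eta$ shows that $\sigma^2(P)$ is bounded. By \eqref{eq:up}, $v_n(P)\to\sigma^2(P)$ uniformly. Now apply (c) to frozen schedules.

\emph{(a) implies (b).} Take kernels $P^{(n)}\in\cP$ and a subsequence along which $\sigma^2(P^{(n)})$ has a limit $\sigma^2$. Under $P^{(n)}$ we have $S_n/\sqrt n\Rightarrow N(0,\sigma^2)$ along this subsequence, so Fatou's lemma gives $\liminf v_n(P^{(n)})\ge\sigma^2$. Thus $\limsup_n\sup_P\{\sigma^2(P)-v_n(P)\}\le0$, and \eqref{eq:low} gives (b).

\emph{(d) implies (b).} Frozen schedules show that each $\sigma^2(P)$ is finite. Suppose that (b) fails. By \eqref{eq:low}, there is an $\epsilon>0$ such that, for every large $j$, some $P^{(j)}\in\cP$ has $\sigma^2(P^{(j)})-v_j(P^{(j)})\ge2\epsilon$. We use the kernel $P^{(j)}$ and the batch length $j$ for $n_{j-1}<n\le n_j$, and choose the $n_j$ recursively.

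With the earlier choices fixed, let $n_j\to\infty$. Then $v_{n_j}\to\sigma^2(P^{(j)})$. By Lemma~\ref{lem:wp}(iii), applied to the $Y_i$ and to the $Y_i^2$, we also have $\widehat v_{n_j}\to v_j(P^{(j)})$ in probability. We can therefore choose $n_j\ge(j+1)^2$ with $\Pb(v_{n_j}-\widehat v_{n_j}>\epsilon)\ge1/2$. The resulting batch lengths are admissible, which contradicts (d).

It remains to prove \eqref{eq:var}, for which we may assume that every $\sigma^2(P_k)$ is finite. Apply Lemma~\ref{lem:flows} to each $P_k$ separately. This gives
\[
\|D_k\|^2=\|D_k^*\|^2=K(P_k)/2-\|f\|^2/4=\sigma^2(P_k)/4 .
\]
Orthogonality and the triangle inequality in \eqref{eq:fb} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
As in the proof of Lemma~\ref{lem:verify}(i), each member satisfies \eqref{eq:mix}, and so does the finite class. For a finite class, condition (b) of Theorem~\ref{thm:transfer} says that each $\sigma^2(P)$ is finite.
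\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defensive}]
If $\sigma^2(P_0)<\infty$, stability follows from Lemmas~\ref{lem:flows} and \ref{lem:verify} and Proposition~\ref{prop:core}. The flows have type $0$, so $S_n=\sum_{k=2}^{n+1}(D_k+D_k^*)$ with $\|D_k\|^2\le\|D_k^*\|^2\le K(P_0)/\delta$. Hence $v_n\le4K(P_0)/\delta$, which is the stated bound.

Conversely, $\bar P_0=(I+P_0)/2$ belongs to the class, because $\cE_{\bar P_0^2}\ge\cE_{\bar P_0}=\cE_{P_0}/2$. Stability then forces $K(\bar P_0)=2K(P_0)$ to be finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
(i) This holds because $1-\lambda^2\ge1-\lambda$ on $[0,1]$.

(ii) Positivity gives $2\ip u{Aw}\le\ip u{Au}+\ip w{Aw}$. Therefore
\[
\E\{u(X_0)-w(X_1)\}^2\ge\delta\{\ip u{au}+\ip w{aw}-2\ip u{Aw}\}\ge\delta\{\cE_{P_0}(u)+\cE_{P_0}(w)\},
\]
and the claim follows from \eqref{eq:PP}.

(iii) This holds because $\|Q^*P'^*u\|\le\|P'^*u\|$.

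(iv) We use the standard estimate for products of projections. Relabel so that $P=Q_1\cdots Q_m$. Put $u_0=u$, $u_i=Q_iu_{i-1}$ and $e_i=\|u_{i-1}\|^2-\|u_i\|^2$, so that $\sum_ie_i=\cE_{PP^*}(u)$. Positivity gives $\|u_i-u_{i-1}\|^2\le\cE_{Q_i}(u_{i-1})\le e_i$. Hence
\[
\cE_{Q_i}(u)^{1/2}\le\cE_{Q_i}(u_{i-1})^{1/2}+\|u-u_{i-1}\|\le\sum_{j\le i}e_j^{1/2}\le\{m\,\cE_{PP^*}(u)\}^{1/2}.
\]
Square and average over $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Condition on the trial process and fix $\epsilon>0$. For some $m$, the law of $X_m$ is the sum of a measure with bounded density $u$ with respect to $\pi$ and a measure of mass at most $\epsilon$. After $n$ further steps, the first part has a density within $\alpha(n)\sup u$ of the constant $\pi(u)$ in $L^1(\pi)$. This proves convergence in total variation.

We can therefore couple the chain with one started from $\pi$, so that the two agree from some fixed time onward with probability at least $1-\epsilon$. Changing a fixed number of terms changes $S_n/\sqrt n$ and $\sqrt{\widehat v_n}$ by amounts that tend to zero. Thus (S1)--(S3) give $S_n/\sqrt{nv_n}\Rightarrow N(0,1)$ and $\widehat v_n/v_n\to1$ in probability, where $v_n$ refers to the chain started from $\pi$. This proves the conditional limits. The unconditional ones follow by dominated convergence.
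\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acmh}]
By Corollary~\ref{cor:cases}(iii) we may ignore the random walk step. The measure $\pi(dx)P_n(x,dz)$ is at least the right side of \eqref{eq:acmh} multiplied by $\min\{\pi(x)/q^*(x),\pi(z)/q^*(z)\}\,dx$. In each case we verify Corollary~\ref{cor:cases}(ii) and apply Theorem~\ref{thm:defensive}.

(i) Put $a_0=\min(1,g_0/\pi)$ and $A(x,dz)=a_0(x)a_0(z)\pi(dz)$. The first term of \eqref{eq:acmh} contributes
\[
p_n\,\pi(x)\pi(z)\min\{q^*(x)/\pi(x),\,q^*(z)/\pi(z)\}\ge p_n\beta_0\,\pi(x)\pi(z)a_0(x)a_0(z),
\]
so $P_n\ge p_n\beta_0A$. The kernel $A$ is positive, and $P_0=A+(1-a)I$ is irreducible. With $\bar u=\pi(a_0u)/\pi(a_0)$ we have $\cE_{P_0}(u)=\pi(a_0)\,\pi\{a_0(u-\bar u)^2\}$. By the Cauchy-Schwarz inequality,
\[
\ip fu^2=\ip f{u-\bar u}^2\le\pi(f^2/a_0)\,\cE_{P_0}(u)/\pi(a_0).
\]
Since $f\in L^2(\pi)$, \eqref{eq:is} gives $\pi(f^2/a_0)<\infty$. Hence $K(P_0)<\infty$.

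(ii) Given $\rho$, the joint density of $(x,z)$ for a component with parameters $(\mu,\Sigma)$ is $c_{\nu,d}(\det\Sigma)^{-1}(1-\rho^2)^{-d/2}H^{-(\nu+2d)/2}$, where
\[
H=\nu+\frac{|\Sigma^{-1/2}(x+z-2\mu)|^2}{2(1+\rho)}+\frac{|\Sigma^{-1/2}(x-z)|^2}{2(1-\rho)} .
\]
Under the bounds on the parameters, $H$ is at most a constant times its value at $(\mu,\Sigma)=(0,I)$, uniformly in $x$, $z$ and $0\le\rho<1$. Hence $\zeta_k(x)T_k(z|x)\ge c_1\zeta_0(x)T_0(z|x)$ for a constant $c_1>0$, where $T_0$ is the autoregressive proposal for $\zeta_0$. The same bounds give $q^*\le c_2\zeta_0$. It follows that $P_n\ge p_n'(c_1/c_2)A$, where $A$ is the accepted part of $P_0$. The kernel $P_0$ is irreducible because $T_0>0$.

Positivity of $A$ follows by the argument of Baxendale (2005). With $u_s=u\,1\{\pi/\zeta_0>s\}$,
\[
\ip u{Au}=\int_0^\infty\iint u_s(x)u_s(z)\zeta_0(x)T_0(z|x)\,dx\,dz\,ds .
\]
The pair $(x,z)$ is a mixture of Gaussian pairs with nonnegative correlation. It is therefore independent and identically distributed given $\rho$, the scale and a common Gaussian factor. So the inner integral is nonnegative.
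\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Stage $s$ uses $s^4$ trial steps and $s^5$ steps of the main chain, which gives the stated cost. Write $v_n(\mathbf P)$ for the value of $v_n$ under the schedule $\mathbf P$, and fix $\epsilon>0$.

For every schedule, the law of the path started from $\pi_0$ has density $(d\pi_0/d\pi)(X_0)$ with respect to the law of the path started from $\pi$. By (S3), for all large $s$ each trial estimate for $\mathbf P^i$ is therefore within $\epsilon$ of $v_{s^2}(\mathbf P^i)$ with probability at least $3/4$, uniformly in $i$. By Hoeffding's inequality, all $s$ medians are within $\epsilon$ with probability at least $1-se^{-s/8}$. Since $\epsilon$ is arbitrary, the Borel-Cantelli lemma gives, almost surely,
\begin{equation}\label{eq:select}
\limsup_sv_{s^2}(\mathbf P^{i_s})\le\inf_i\limsup_nv_n(\mathbf P^i).
\end{equation}

By the definition of $v^*$, there are arbitrarily large $m$ for which some schedule has $v_m\le v^*+\epsilon$. Repeat its first $m$ kernels periodically. If $m\ge n_0$, then \eqref{eq:add} and (S1) show that the periodic schedule has $\limsup_nv_n\le v^*+2\epsilon$. Thus the right side of \eqref{eq:select} is at most $v^*$.

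The schedule of the main chain is a concatenation of the selected stretches of length $s^2$. Any fixed number of stages, and the incomplete stretch in progress at time $n$, contribute $o(\sqrt n)$ to $S_n$ in $L^2$. Applying \eqref{eq:add} and \eqref{eq:select} to the remaining stretches gives $\limsup_nv_n\le v^*$. The inequality $\liminf_nv_n\ge v^*$ holds by definition. Finally, the proof of Corollary~\ref{cor:ci} shows that $S_n/\sqrt{nv_n}\Rightarrow N(0,1)$ given the trial chains, and the result follows.
\end{proof}

\end{document}
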